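\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Minimum Bit Energy of Equal-Energy $M$-ary Signaling with Hard-Decision Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least bit energy of coded $M$-ary signaling with maximum-likelihood hard decisions over the additive white Gaussian noise (AWGN) channel is determined as $M\to\infty$. The minimum is taken over all equal-energy signal sets, all input distributions and all SNRs. With unrestricted dimension, it exceeds the Shannon limit by the factor $1+(\pi^2/24+o(1))/\ln^2M$. Restricting the signals to $N$ real dimensions adds an explicit second term, and the resulting formula holds uniformly in $N$. The known losses of 1.96 dB for binary signaling and 1.05 dB for large PSK constellations are its cases $N=1$ and $N=2$. The large-$M$ behavior of the best capacity at each fixed SNR is also found. Symmetric signal sets at zero spectral efficiency and fading channels are treated as well.
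\end{abstract}

\section{Introduction}

A receiver that makes a hard decision on each symbol before decoding needs more energy than one that does not. For binary antipodal signals, the low-SNR capacity is multiplied by $2/\pi$, a loss of 1.96 dB \cite{VO}. Pierce \cite{Pierce} found the corresponding factor for $M$-ary phase-shift keying (PSK). Gursoy \cite{Gursoy} obtained the second derivative of the capacity and treated fading. He also observed that enlarging a PSK constellation soon stops helping: the factor tends to $\pi/4$, which leaves a gap of 1.05 dB to the Shannon limit of $-1.59$ dB. Optimal inputs were later studied for scalar quantizers in \cite{Singh} and for phase quantizers in \cite{Bernardo}. Koch and Lapidoth \cite{KL} showed that a one-bit quantizer can reach $-1.59$ dB, and on-off frequency-shift keying does so in \cite{Gursoy2}. These two schemes use amplitude thresholds and an unbounded peak-to-average ratio.

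Equal-energy signals need no amplitude threshold. They can still approach $-1.59$ dB when their number and dimension grow, as orthogonal signals show \cite{VO}. Among $M$ such signals, the regular simplex has the least error probability, as recently proved by Mulgund \cite{Mulgund}. In a coded system, however, the relevant quantity is the capacity of the hard-decision channel. The underlying question is how much of the loss found in \cite{Pierce,Gursoy} is due to PSK and how much is suffered by every set of $M$ equal-energy signals. To our knowledge, even the order of this unavoidable loss has not been determined.

We find it with the sharp constant as $M\to\infty$. Over all equal-energy sets of at most $M$ signals in $N$ real dimensions, all input distributions and all SNRs, the infimum of $E_b/N_0$ is $\ln2/(1-(1+o(1))\delta(M,N))$, uniformly in $N$, where
\begin{equation}\label{eq:delta}
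\delta(M,N)=1-c_N+\frac{\pi^2}{24\ln^2M},\qquad
c_N=\frac2N\,\frac{\Gamma(\frac{N+1}2)^2}{\Gamma(\frac N2)^2}.
\end{equation}
The converse holds for every detector whose regions are convex cones, even with peaky inputs. The constant comes from the geometry of these regions: their faces of codimension $j-1$ force a loss of $(2j\ln M)^{-2}$, and the losses add over $j$. The bound is attained at vanishing SNR by a family of PSK constellations that share one diameter. We also show that, at a fixed SNR and with unrestricted dimension, the best equal-energy capacity falls short of $\snr$ nats by $(1+o(1))\,\snr^2\ln\ln M/(2\ln M)$.

\section{Channel Model}

Let $\cS=\{s_m\}$ be a set of at most $M$ unit vectors in $\R^N$. After normalizing the noise, the received vector for input $x$ is
\begin{equation}
r=a\,s_x+z,\qquad a=\sqrt{2\,\snr},
\end{equation}
where $\snr=\mathcal E/N_0$, $\mathcal E$ is the symbol energy, and $z$ is standard Gaussian in $\R^N$ and independent across symbols. The maximum-likelihood detector outputs
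\begin{equation}\label{eq:ml}
y=\arg\max_m\ip{s_m}{r}.
\end{equation}
Let $C_\cS(\snr)$ be the capacity of the discrete channel from $x$ to $y$ in nats per symbol, and put $\eta(\cS)=\sup_{\snr>0}C_\cS(\snr)/\snr$. The minimum bit energy and the bit energy at zero spectral efficiency are
\begin{equation}
\left.\frac{E_b}{N_0}\right|_{\min}=\frac{\ln2}{\eta(\cS)},\qquad
\left.\frac{E_b}{N_0}\right|_{\mathsf C=0}=\frac{\ln2}{\dot C_\cS(0)}.
\end{equation}

We call a detector \emph{conic} if, up to null sets, its regions are closed convex cones that cover $\R^N$ and have nonempty, disjoint interiors. The detector (\ref{eq:ml}) is conic. If there are at most $M$ regions, each is the intersection of at most $M-1$ half-spaces, namely those that separate it from the other regions.

We write $P_u$ for the law of $y$ when $r=u+z$, and $\E_0$ for expectation when $r=z$. For a random transmitted vector $u$, we have the standard bound \cite{Verdu}
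\begin{equation}\label{eq:dual}
I(u;y)\le\E\,D(P_u\|P_0).
\end{equation}
Let $\hat z_m=\E_0[z\mid y=m]$. Then $P_u(m)=P_0(m)(1+\ip u{\hat z_m})+O(|u|^2)$. If $s_x$ has covariance $\Sigma$, it follows that, as $\snr\to0$,
\begin{equation}\label{eq:slope}
I(x;y)=\snr\;\E_0\big[\hat z_y^{T}\Sigma\hat z_y\big]+O(\snr^{3/2}),
\end{equation}
uniformly in the input distribution.

Throughout, $b=\sqrt{2\ln M}$, so the last term of $\delta(M,N)$ is $\pi^2/(6b^4)$. Note that $c_N=(\E|z|)^2/N$. Hence $N(1-c_N)=\operatorname{Var}|z|$, which is positive and tends to $1/2$ as $N\to\infty$.

\section{Equal-Energy Signaling over AWGN Channels}

\subsection{Minimum Bit Energy}

Fix a unit vector $e$, and write $u_1=\ip eu$ for any vector $u$. Without quantization, the divergence between the outputs for inputs $ae$ and $0$ is $a^2/2$. The fraction of it that the detector loses is
\[
\ell(ae)=1-\frac{2}{a^2}D(P_{ae}\|P_0).
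\]
This loss can be written as an estimation error. Put $\tau(m)=a/2+a^{-1}\ln(P_{ae}(m)/P_0(m))$. When $ae$ is sent, $a(r_1-\tau(y))$ has mean $a^2\ell(ae)/2$, and $\exp(-a(r_1-\tau(y)))$ has mean one. Therefore
\begin{equation}\label{eq:loss}
\ell(ae)=\frac2{a^2}\,\E_0\Big[\exp\big(ar_1-\tfrac{a^2}2\big)\,g\big(a(r_1-\tau(y))\big)\Big],
\end{equation}
where
\begin{equation}\label{eq:g}
g(t)=t-1+\exp(-t)\ \ge\ \frac{t^2}{2+|t|}.
\end{equation}

\begin{theorem}\label{th:main}
For every $\epsilon>0$ there is an $M_0$ such that the following hold for all $M\ge M_0$ and all $N\ge1$.

(a) Every conic detector in $\R^N$ with at most $M$ regions has $\ell(u)\ge(1-\epsilon)\delta(M,N)$ for all $u\ne0$. Hence every set $\cS$ of at most $M$ equal-energy signals in $\R^N$ satisfies
\[
\eta(\cS)\le1-(1-\epsilon)\,\delta(M,N).
\]

(b) Some set $\cS$ of at most $M$ equal-energy signals in $\R^N$ satisfies
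\[
\eta(\cS)\ge\dot C_\cS(0)\ge1-(1+\epsilon)\,\delta(M,N).
\]
\end{theorem}

\emph{Proof:} Part (a) rests on three lemmas. The first bounds the loss caused by the dimension, the second excludes large amplitudes, and the third supplies the sharp constant. The construction for part (b) comes last.

\begin{lemma}\label{lem:dim}
If $y$ is a function of $r/|r|$, then $\ell(ae)\ge1-c_N$ for all $a>0$.
\end{lemma}

\emph{Proof:} Let $m(t)=\E\exp(t|z|)$, $\mu=(\ln m)'$ and $v=\mu'$. Thus $v(t)$ is the variance of the law of $|z|$ tilted by $t$, and $0<v\le1$ by the Brascamp--Lieb variance inequality \cite{BL}. The divergence of the tilted law from the original one is $\Psi(t)=\int_0^tsv(s)\,ds$.

Let $U=r_1/|r|$. When $ae$ is sent, the direction of $r$ has density $\exp(-a^2/2)\,m(aU)$ relative to the uniform law. Given the direction, $|r|$ has the law tilted by $aU$. The chain rule and data processing give
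\begin{equation}\label{eq:chain}
\tfrac{a^2}2\,\ell(ae)\ge\exp(-a^2/2)\,\E_0[m(aU)\Psi(aU)].
\end{equation}
We claim that, for $t>0$,
\begin{equation}\label{eq:sym}
m(t)\Psi(t)+m(-t)\Psi(-t)\ge\tfrac12v(0)\,t^2\,\big(m(t)+m(-t)\big).
\end{equation}
Assume this for the moment. Under $\E_0$ the variable $U$ is symmetric, and both $U^2$ and $m(aU)+m(-aU)$ increase with $|U|$, so they are positively correlated. Then (\ref{eq:chain}) gives $\ell(ae)\ge v(0)\,\E_0U^2=1-c_N$.

To prove (\ref{eq:sym}), integrate by parts to get $m''=tm'+Nm$, that is, $v=N+t\mu-\mu^2$. With $q=m^2\exp(-t^2/2)$, repeated differentiation gives
\[
v'=\mu+(t-2\mu)v,\qquad(qv')'=2qv(1-v),\qquad(qv'')'=3q(1-2v)v'.
\]
Both $qv'$ and $qv''$ vanish at $-\infty$, because $q\to0$ there and the tilted moments stay bounded. Hence $qv'$ is nonnegative and nondecreasing. From $v'(0)=\mu(0)(1-2v(0))\ge0$ we obtain $v\le1/2$ on $(-\infty,0]$, and so $v''\ge0$ on that half-line.

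Put $A(t)=\ln(m(t)/m(-t))$. On $[0,\infty)$ this function is nonnegative and convex, with $A(0)=0$. Monotonicity of $qv'$ gives $v'(s)\ge\exp(-2A(s))\,v'(-s)$ for $s\ge0$. The left side of (\ref{eq:sym}) minus the right side is therefore
\[
\frac{m(-t)}2\int_0^t(t^2-s^2)\big[\exp(A(t))v'(s)-v'(-s)\big]ds
\ \ge\ \frac{m(-t)A(t)}2\int_0^t(t^2-s^2)\,v'(-s)\Big(1-\frac{2s}t\Big)ds,
\]
where we used $\exp(x)-1\ge x$ and $A(s)\le sA(t)/t$. The last integral is nonnegative, because $(t^2-s^2)v'(-s)$ is nonincreasing and $1-2s/t$ is odd about $t/2$. \hfill$\square$

\begin{lemma}\label{lem:large}
Let $M,N\ge2$. Every conic detector with at most $M$ regions satisfies $b^4\ell(ae)\ge\min\{a^2,b^2\}/1728$.
\end{lemma}

\emph{Proof:} For $t>0$, let $W(m|t)=\Pr(y=m\mid r_1=t)$. This is the probability that the component $z'$ of $z$ in $e^\perp$ lies in $tK_m$, for a fixed convex set $K_m$. We ignore the sets of measure zero. Differentiation gives
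\[
t\,\frac{d}{dt}\ln W(m|t)=N-1-\E\big[|z'|^2\mid z'\in tK_m\big].
\]
The conditional covariance of $z'$ is at most the identity \cite{BL}. Its conditional mean $\bar z$ satisfies $|\bar z|^2\le-2\ln W(m|t)$, by Jensen's inequality applied to $\exp\ip{\bar z}{z'}$. Thus $t\,\frac d{dt}W\ge2W\ln W$. The entropy of $W(\cdot|t)$ is at most $\ln M$, so summing and integrating gives
\begin{equation}\label{eq:overlap}
\sum_m\min\{W(m|t'),W(m|t)\}\ge1-b^2\ln(t/t'),\qquad0<t'<t.
\end{equation}

Put $\Delta=a/(4b^2)$ and $s=a\Delta/3$. For $t\ge a$ and $t'=t-\Delta$, the right side of (\ref{eq:overlap}) is at least $1/2$. For the same $t$, the standard normal density satisfies $\varphi(t-a-\Delta)\ge\exp(-s)\varphi(t-a)$, since $\Delta^2/2\le s$.

For each $m$, either $a(t-\tau(m))\ge s$ or $a(t-\Delta-\tau(m))\le-2s$. Moreover $g(-2s)\ge\exp(s)g(s)$, as a comparison of power series shows. We now add the contributions of $r_1=t$ and $r_1=t-\Delta$ to (\ref{eq:loss}) and integrate over $t\ge a$. Each value of $r_1$ is counted at most twice, so
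\[
a^2\ell(ae)\ge\int_a^\infty\varphi(t-a)\,\frac{g(s)}2\,dt=\frac{g(s)}4\ge\frac{\min\{s^2,s\}}{12}.
\]
Substituting $s=a^2/(12b^2)$ proves the lemma. \hfill$\square$

\begin{lemma}\label{lem:faces}
Consider a sequence of conic detectors with at most $M$ regions, where $M\to\infty$ and $N/b^4\to\nu\in(0,\infty]$. For each, choose any unit vector $e$ and any real function $\tau$. Let $r=z$ and $\xi=b^2(r_1-\tau(y))$. If $(r_1,\xi)$ converges in distribution to $(G,\Xi)$, then almost surely
\[
\E[\Xi^2\mid G]\ge\Big(\frac{\pi^2}6+\frac1{2\nu}\Big)G^2.
\]
\end{lemma}

\emph{Proof:} We pass to subsequences freely. ``With high probability'' means with probability tending to one.

\emph{Step 1: removing the length of $r$.} Put
\[
\rho=b^2\big(|r|/\sqrt N-1\big),\qquad\bar r=\sqrt N\,r_1/|r|,\qquad\bar\xi=b^2(\bar r-\tau(y)).
\]
Then $\xi=\bar\xi+\rho\bar r$, and $\rho$ is independent of $(\bar r,\bar\xi)$. Also $\rho$ converges to a centered Gaussian of variance $1/(2\nu)$, and $\bar r-r_1\to0$ in probability. We may thus assume that $(\bar r,\bar\xi)$ converges to $(G,\bar\Xi)$, and then
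\[
\E[\Xi^2\mid G]=\E[\bar\Xi^2\mid G]+G^2/(2\nu).
\]
It remains to show, for each fixed $k$, that
\begin{equation}\label{eq:goal}
\E[\bar\Xi^2\mid G]\ge G^2\sum_{j=1}^kj^{-2}.
\end{equation}

\emph{Step 2: descending through the faces.} Cut every decision region along $e^\perp$, and discard pieces with empty interior. This leaves at most $2M$ polyhedral cones, each defined by at most $M$ inequalities. Together they have at most $2M^j$ faces of codimension $j-1$, where a piece is its own face of codimension zero.

For a face $F\not\subset e^\perp$, let $w(F)$ be the point of least norm in the convex set $\{u\in F:|u_1|=1\}$. The optimality condition and homogeneity give
\begin{equation}\label{eq:proj}
\ip{w(F)}u\ge|u_1|\,|w(F)|^2\qquad\text{for all }u\in F.
\end{equation}
Start with $u^{(1)}=r$ and the piece $F_1$ that contains it. If $u^{(j)}$ lies in the relative interior of a face $F_j\not\subset e^\perp$, put
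\[
w_j=w(F_j),\qquad T_j=\max\{t:u^{(j)}-tw_j\in F_j\},\qquad u^{(j+1)}=u^{(j)}-T_jw_j.
\]
Note that $|u_1^{(j+1)}|=|u_1^{(j)}|-T_j$. Unless $r$ lies in one of finitely many proper subspaces, $u^{(j+1)}$ is in the relative interior of a facet $F_{j+1}$ of $F_j$ whose span does not contain $w_j$. The descent stops if $F_{j+1}\subset e^\perp$.

Conversely, take any relative interior point of such a facet and add a positive multiple of $w_j$. The result is a relative interior point of $F_j$ that descends to the original point. Hence the vectors that produce a given chain $F_1\supset\dots\supset F_{j+1}$ are exactly
\begin{equation}\label{eq:param}
r=u+\sum_{i\le j}T_iw_i,\qquad u\in\operatorname{relint}F_{j+1},\quad T_1,\dots,T_j>0.
\end{equation}
This is an invertible linear change of variables. Given the chain, $(u,T_1,\dots,T_j)$ therefore has density proportional to $\exp(-|u+\sum_iT_iw_i|^2/2)$ on this product set. The chain also determines $y$ and the sign of $r_1$.

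\emph{Step 3: counting the faces.} A standard Gaussian exceeds $\sqrt j\,b$ with probability $o(M^{-j})$. By the union bound over faces, with high probability $\ip{w_j}r\le\sqrt j\,b\,|w_j|$ for every $j\le k$ that is reached. The faces in a chain are nested, so (\ref{eq:proj}) gives $\ip{w_i}{w_j}\ge0$ for all $i,j$. Consequently
\[
|u_1^{(j)}|\,|w_j|^2\le\ip{w_j}{u^{(j)}}\le\ip{w_j}r\le\sqrt j\,b\,|w_j|.
\]
With high probability, then,
\begin{equation}\label{eq:rates}
|w_j|\le\frac{\sqrt j\,b}{|u_1^{(j)}|},\qquad\ip{w_j}r\le\frac{j\,b^2}{|u_1^{(j)}|}.
\end{equation}

\emph{Step 4: the steps are short.} We show by induction on $j\le k$ that step $j$ is reached with high probability and that $S_j=b^2T_j$ is tight. If this holds for all earlier steps, then $u_1^{(j)}-r_1\to0$ in probability. Since $r_1$ is standard Gaussian, with high probability the descent has not stopped, and $|w_j|\le b^{3/2}$ by (\ref{eq:rates}).

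Condition on the chain up to $F_{j+1}$ and on all variables in (\ref{eq:param}) except $T_j$. Then $T_j$ is a Gaussian of variance $|w_j|^{-2}$ conditioned to be positive. If the center of that Gaussian is nonnegative, the conditional density is at most $|w_j|$. Otherwise the density is decreasing, so its value at $t$ is at most $1/t$. The event $|\xi|\le B$ confines $T_j$ to an interval of length $2B/b^2$. Hence
\[
\Pr\big(S_j>s,\ |\xi|\le B,\ |w_j|\le b^{3/2}\big)\le2B\max\{b^{-1/2},1/s\}.
\]
Since $\xi$ is tight, so is $S_j$.

\emph{Step 5: the steps become independent exponentials.} Let $u=u^{(k+1)}$ and $\lambda_j=\ip{w_j}u/b^2$. We have $0\le\ip{w_j}u\le\ip{w_j}r$, so (\ref{eq:rates}) gives, with high probability,
\begin{equation}\label{eq:lambda}
0\le\lambda_j\le j/|u_1|.
\end{equation}
Put $Q(s)=|\sum_js_jw_j|^2/(2b^4)$. On the event that all $|w_j|\le b^{3/2}$, which is determined by the chain, $Q(s)\le(\sum_js_j)^2/(2b)$. Thus $|r|^2-|u|^2=2\ip\lambda S+2Q(S)$ is tight, and $\sqrt N/|r|-\sqrt N/|u|$ is of order $1/N=o(b^{-2})$ in probability. It follows that
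\[
\bar\xi=H+\operatorname{sgn}(u_1)\sum_{j\le k}S_j+o(1)\quad\text{in probability},\qquad
H=b^2\big(\sqrt N\,u_1/|u|-\tau(y)\big).
\]
In particular $(u_1,H,\lambda,S)$ is tight. We may assume that it converges in distribution, and we denote the limit by $(G,H^*,\lambda^*,S^*)$.

The variables $u_1,H,\lambda$ are functions of the chain and $u$. Given the chain and $u$, the vector $S$ has density proportional to $\exp(-\ip\lambda s-Q(s))$ on the positive orthant. Let $\psi,f_1,f_2$ be continuous with compact support, with $f_1,f_2$ defined on $[0,\infty)^k$. The bound on $Q$ gives
\[
\E\big[\psi(u_1,H,\lambda)f_1(S)\exp\ip\lambda S\big]\int f_2
-\E\big[\psi(u_1,H,\lambda)f_2(S)\exp\ip\lambda S\big]\int f_1\ \to\ 0.
\]
Hence the conditional law of $S^*$ given $(G,H^*,\lambda^*)$, multiplied by $\exp\ip{\lambda^*}s$, is a multiple of Lebesgue measure on the orthant. Since it is a probability law, all $\lambda_j^*$ are positive, and the $S_j^*$ are conditionally independent exponentials with rates $\lambda_j^*$.

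The conditional variance of $\bar\Xi=H^*+\operatorname{sgn}(G)\sum_jS_j^*$ is therefore $\sum_j(\lambda_j^*)^{-2}$. By (\ref{eq:lambda}), this is at least $G^2\sum_{j\le k}j^{-2}$, which proves (\ref{eq:goal}). \hfill$\square$

\smallskip
\emph{Proof of part (a).} Suppose that $\ell(ae)<(1-\epsilon)\delta(M,N)$ along a sequence of detectors and inputs with $M\to\infty$. We may assume that $N/b^4\to\nu\in[0,\infty]$. If $\nu=0$, then $\delta(M,N)/(1-c_N)\to1$, which contradicts Lemma \ref{lem:dim}.

If $\nu>0$, then $b^4\delta(M,N)\to\kappa=\pi^2/6+1/(2\nu)$. By Lemma \ref{lem:large}, $a$ stays bounded, and we may assume that $a\to a_0$. With $\xi=b^2(r_1-\tau(y))$, equations (\ref{eq:loss}) and (\ref{eq:g}) give, for every $B>0$,
\[
b^4\ell(ae)\ge\frac{\E_0\big[\exp(ar_1-a^2/2)\min\{\xi^2,B^2\}\big]}{1+aB/(2b^2)}.
\]
The left side is bounded, so $\xi$ is tight when $r=z$. Pass to a limit $(G,\Xi)$, let $B\to\infty$, and apply Lemma \ref{lem:faces}:
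\[
\liminf b^4\ell(ae)\ge\kappa\,\E\big[\exp(a_0G-a_0^2/2)\,G^2\big]=\kappa(1+a_0^2).
\]
This is again a contradiction. The bound on $\eta(\cS)$ follows from (\ref{eq:dual}).

\smallskip
\emph{Proof of part (b).} For $N=1$, antipodal signals give $\dot C_\cS(0)=2/\pi=c_1$. For $N\ge2$, we work in $n$ dimensions and put
\[
n=\min\{N,\lfloor\ln^3M\rfloor\},\qquad K=\lceil\ln^5M\rceil,\qquad L=\lfloor M/(4K)\rfloor,\qquad\alpha_k=\frac{k\pi}{2K}.
\]
Draw $\theta_1,\dots,\theta_L$ independently and uniformly from the unit sphere of $e^\perp\subset\R^n$, and let
\begin{equation}\label{eq:set}
\cS=\{e\sin\alpha_k\pm\theta_l\cos\alpha_k:\ |k|\le K,\ 1\le l\le L\}.
\end{equation}
This is a union of $L$ copies of $4K$-PSK that share the points $\pm e$. We send $\pm e$ with equal probabilities. By (\ref{eq:slope}), $1-\dot C_\cS(0)$ is at most the mean square error of any estimate of $z_1$ from $y$ when $r=z$. We bound this error on average over the $\theta_l$.

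Write $z=z_1e+z'$, $\tan\beta=z_1/|z'|$ and $X=\max_l|\ip{\theta_l}{z'}|/|z'|$. The variables $|z|$, $\beta$ and $X$ are independent, and $\E\sin^2\beta=1/n$. The detector selects the $\alpha_k$ nearest to $\alpha=\arctan(X^{-1}\tan\beta)$. For a constant $X_0\in[1/(2\sqrt n),1]$ chosen below, put $\hat\beta=\arctan(X_0\tan\alpha_k)$, and estimate $z_1$ by $(\E|z|)\sin\hat\beta$. Since $|z|$ is independent of $(\beta,\hat\beta)$, the mean square error is at most
\begin{equation}\label{eq:mse}
1-c_n+n\,\E(\sin\beta-\sin\hat\beta)^2.
\end{equation}
The map $\alpha\mapsto\arctan(X_0\tan\alpha)$ is $1/X_0$-Lipschitz, and $\sin\arctan t$ is increasing and concave for $t\ge0$. Therefore
\begin{equation}\label{eq:err}
|\sin\beta-\sin\hat\beta|\le\Big|\frac{X_0}X-1\Big|\,|\sin\beta|+\frac{2\sqrt n}K.
\end{equation}
The last term changes (\ref{eq:mse}) only by $o(b^{-4})$ in the estimates below, because $n/K=O(b^{-4})$. For $n=2$ we have $X=1$, and we take $X_0=1$.

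For $n\ge3$, $X$ is the maximum of $L$ independent variables with density $f(s)=\kappa_n(1-s^2)^{(n-4)/2}$ on $(0,1)$, where $\kappa_n\ge1/2$. Their tail probability $p(s)$ satisfies
\[
s\,p(s)\le\int_s^1tf(t)\,dt=\frac{(1-s^2)f(s)}{n-2}\le p(s).
\]
These two bounds give
\begin{equation}\label{eq:elastic}
-\frac{d\ln p}{d\ln s}\ge\frac{(n-2)s^2}{1-s^2}\ge-(n-2)\ln(1-s^2)\ge2\ln\frac1{2n\,p(s)}.
\end{equation}
Define $X_0$ by $L\,p(X_0)=\exp(-\gamma_E)$, where $\gamma_E$ is Euler's constant. The Paley--Zygmund inequality gives $p(1/(2\sqrt n))\ge3/16$, so $X_0\ge1/(2\sqrt n)$ for large $M$.

The variable $V=L\,p(X)$ has density $(1-t/L)^{L-1}$ on $(0,L)$. By dominated convergence, $\E(\ln V+\gamma_E)^2\to\pi^2/6$. The event $V>\ln^2M$ has probability at most $\exp(-\ln^2M)$ and contributes $o(b^{-4})$ to (\ref{eq:mse}). Outside this event, the right side of (\ref{eq:elastic}) is at least $(1-o(1))b^2$ for all $s$ between $X$ and $X_0$. There we obtain $X_0/X\le1+o(1)$ and
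\[
\Big|\frac{X_0}X-1\Big|\le(1+o(1))\,\frac{|\ln V+\gamma_E|}{b^2}.
\]
By (\ref{eq:err}), the quantity (\ref{eq:mse}) is at most $1-c_n+(1+o(1))\pi^2/(6b^4)$, uniformly in $N$. Finally, either $n=N$ or $1-c_n=o(b^{-4})$. Some choice of the $\theta_l$ does at least as well as the average, which proves part (b). \hfill$\square$

\smallskip
\emph{Remark:} The constants $c_1=2/\pi$ and $c_2=\pi/4$ appear in \cite{VO,Pierce,Gursoy}, and $c_N$ is known in statistics as the efficiency of the spatial sign test \cite{Oja}. This is the limit $a\to0$ of Lemma \ref{lem:dim}. Inequality (\ref{eq:overlap}) is in the spirit of Nazarov's bound for polytopes \cite{KOS} and the anti-concentration bounds of \cite{CCK}. The descent in Lemma \ref{lem:faces} follows the pattern of a pulling subdivision of a polytope. It extends to arbitrary cones the idea of R\'enyi's representation of order statistics by independent exponential spacings \cite{Renyi}.

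Letting either parameter be unrestricted gives the following.

\begin{corollary}
Over all equal-energy sets of at most $M$ signals in any dimension,
\[
\inf_\cS\left.\frac{E_b}{N_0}\right|_{\min}=\Big(1+\frac{\pi^2+o(1)}{24\ln^2M}\Big)\ln2\qquad(M\to\infty).
\]
Over all finite equal-energy sets in $\R^N$, the infimum is exactly $(\ln2)/c_N$.
\end{corollary}

The second statement combines Lemma \ref{lem:dim} with part (b). The least losses in one to four real dimensions are thus 1.96, 1.05, 0.71 and 0.54 dB. When $M$ and $N$ are both large, the least loss is approximately
\[
\frac{2.17}N+\frac{3.72}{(\log_2M)^2}\ \text{dB}.
\]
Dimension is the limiting resource below $N\approx(12/\pi^2)\ln^2M$, and alphabet size is the limiting resource above it. These are asymptotic statements, and we do not identify the best set for a given small $M$.

In the design (\ref{eq:set}), only two signals are transmitted, and the others shape the decision regions. The largest noise-only correlation is nearly constant, so it acts as the amplitude reference that PSK lacks. By part (a), no conic detector can form an asymptotically better one.

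Detectors with amplitude thresholds escape the bound, as \cite{KL} shows. At zero spectral efficiency, however, the bound extends to every fixed constellation.

\begin{corollary}
Let $\epsilon$ and $M\ge M_0$ be as in Theorem \ref{th:main}. Fix at most $M$ distinct signals in $\R^N$ with arbitrary energies, and an input distribution with unit average energy. Scale the signals by $a=\sqrt{2\,\snr}$ and use nearest-point detection. Then
\[
\limsup_{\snr\to0}\frac{I(x;y)}{\snr}\le1-(1-\epsilon)\delta(M,N).
\]
\end{corollary}

\emph{Proof:} As $a\to0$, the indicators of the decision regions converge almost everywhere to those of the conic detector (\ref{eq:ml}), some of whose regions may be null. For a signal $s$, the likelihood ratio $\Lambda=\exp(a\ip sr-a^2|s|^2/2)$ satisfies $(\Lambda-1)/a\to\ip sr$ in mean square under $\E_0$. Write
\[
D(P_{as}\|P_0)=\sum_mP_0(m)\,\phi\big(\E_0[\Lambda\mid y=m]\big),\qquad\phi(t)=t\ln t-t+1.
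\]
Here $0\le\phi(t)\le(t-1)^2$, and $\phi(t)\sim(t-1)^2/2$ as $t\to1$. A region whose probability vanishes contributes at most $\E_0[(\Lambda-1)^2;\,y=m]=o(a^2)$. Every other region has the same $a^2$ coefficient as its limiting cone. Theorem \ref{th:main}(a) and (\ref{eq:dual}) now apply. \hfill$\square$

Lemma \ref{lem:faces} also shows that, relative to its mean, no maximum of absolute Gaussians is asymptotically more concentrated than in the independent case. Related lower bounds without the sharp constant are given in \cite{CCK,DEZ}.

\begin{corollary}
Let $h=\max_{l\le L}|X_l|$ for a nonzero centered Gaussian vector $(X_l)$. As $L\to\infty$, uniformly in the covariance,
\[
\frac{\operatorname{Var}h}{(\E h)^2}\ge\frac{\pi^2-o(1)}{24\ln^2L}.
\]
\end{corollary}

\emph{Proof:} Normalize so that $\E h=1$, and realize the $X_l$ as linear functions of $z'\in e^\perp$, with $N\ge L$. Let $y$ report the index and sign that attain $h$. Let it also report $z_1/h$, quantized with step $\ln^{-2}L$ on $[-\ln L,\ln L]$ and with two overflow cells. This detector is conic and has at most $M=L^{1+o(1)}$ regions. Let $\tau(y)$ be the quantized value.

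It suffices to consider sequences along which $b^4\operatorname{Var}h$ is bounded. Then $\xi=z_1b^2(h-1)+o(1)$ in probability, and $h$ is independent of $z_1$. Lemma \ref{lem:faces} and Fatou's lemma give $\liminf b^4\operatorname{Var}h\ge\pi^2/6$. \hfill$\square$

\subsection{Capacity at a Fixed SNR}

The optimum in Theorem \ref{th:main} is approached as $\snr\to0$. At a fixed SNR the input must be spread over many dimensions, and the detector must resolve all of them. The next result shows that $M$ decisions are then worth about $2\ln M/\ln\ln M$ unquantized real dimensions.

\begin{theorem}\label{th:fixed}
Fix $\snr>0$. Over all equal-energy sets of at most $M$ signals in any dimension,
\[
\sup_\cS C_\cS(\snr)=\snr-(1+o(1))\,\snr^2\,\frac{\ln\ln M}{2\ln M}\qquad(M\to\infty).
\]
\end{theorem}

\emph{Proof:} Fix $0<\epsilon<1$. For the upper bound, we may assume that $\snr-I(x;y)=O(\ln\ln M/\ln M)$. By (\ref{eq:dual}), $\E\,\ell(as_x)$ is at most of the same order. Let $\Omega=\E_0[(z-\hat z_y)(z-\hat z_y)^T]$.

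Put $B=2\sqrt{\ln\ln M}$, and estimate $z_1$ by $\tau(y)$ clipped to $[-B,B]$. Using (\ref{eq:loss}) and (\ref{eq:g}) on the event $|z_1|\le B$, we obtain, for every unit vector $e$,
\[
e^T\Omega e\le(1+aB)\exp(aB+a^2/2)\,\ell(ae)+4\,\E[z_1^2;\,|z_1|>B].
\]
Hence $\E[s_x^T\Omega s_x]\le(\ln M)^{-1+o(1)}$.

The eigenvalues of $\Omega$ are at most one, and the Gaussian maximum-entropy bound gives $-\frac12\ln\det\Omega\le\ln M$. Thus at most $n_0=2\ln M/((1-\epsilon)\ln\ln M)$ eigenvalues lie below $(\ln M)^{-1+\epsilon}$. Their eigenvectors must carry a fraction $t=1-o(1)$ of the average input energy. Bounding $I(x;r)$ separately on their span and on its complement gives
\[
I(x;y)\le\frac{n_0}2\ln\Big(1+\frac{a^2t}{n_0}\Big)+\frac{a^2(1-t)}2=\snr-(1-o(1))\frac{\snr^2}{n_0}.
\]

For the lower bound, put $n=\lfloor(2-\epsilon)\ln M/\ln\ln M\rfloor$ and $L=\lfloor M^{1/\ln\ln M}\rfloor$, and keep $K$ and $\alpha_k$ as before. Let $\mathcal U$ be a $(\ln M)^{-1/2}$-net of the unit sphere of $\R^n$ that contains the cube $\{\pm n^{-1/2}\}^n$. We can take $|\mathcal U|\le(3\sqrt{\ln M})^n+2^n=M^{1-\epsilon/2+o(1)}$. With $e_l$ the coordinate vectors of $\R^L$, use the signals
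\[
(u\sin\alpha_k,\ \pm e_l\cos\alpha_k)\in\R^n\times\R^L,\qquad u\in\mathcal U,\quad1\le l\le L,\quad0\le k\le K.
\]
There are at most $M$ of them for large $M$. We send the cube vertices, with $k=K$, equally often. The low-SNR expansion for binary inputs gives $I(x;r)=\snr-\snr^2/n+O(n^{-2})$.

Write $r=(r',r'')$, $h=\max_l|r''_l|$ and $h_0=\sqrt{2\ln L}$. The detector selects the $u$ nearest to $r'/|r'|$ and the $\alpha_k$ nearest to $\arctan(\ip u{r'}/h)$. Put $\hat r=\min\{h_0\tan\alpha_k,2n\}\,u$, which is a function of $y$.

By Gaussian tail bounds, $|r'|\le n$ and $|h_0/h-1|\le(\ln M)^{-1/2}$, except on an event whose probability is smaller than every power of $1/\ln M$. When both bounds hold, $|r'-\hat r|\le2|r'|(\ln M)^{-1/2}+o(1)$. Hence $\E|r'-\hat r|^2=O(n/\ln M)+o(1)\to0$.

The posterior $\Pi_{r'}$ of the input is a product of binary laws with natural parameters $ar'_i/\sqrt n$. Since $(\ln\cosh)''\le1$,
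\[
I(x;r)-I(x;y)\le\E\,D(\Pi_{r'}\|\Pi_{\hat r})\le\frac{a^2}{2n}\,\E|r'-\hat r|^2=o(1/n).
\]
Letting $\epsilon\to0$ in both bounds completes the proof. \hfill$\square$

\subsection{Symmetric Signal Sets}

PSK treats all its signals alike, whereas (\ref{eq:set}) has a preferred axis. Call $\cS$ \emph{white} if an equiprobable signal has covariance proportional to the identity. Call it a \emph{group code} if it is an orbit of a finite group of orthogonal matrices. PSK, orthogonal, biorthogonal and simplex sets are group codes. For white sets, (\ref{eq:slope}) is the gain of a mean-square quantizer of $z$; Gou and Long \cite{GouLong} recently proved that the three sectors of 3-PSK form the best such quantizer with three cells. For large $M$, both kinds of symmetry increase the order of the loss at zero spectral efficiency.

\begin{theorem}
Let the signals be used equally often. Over all equal-energy sets of at most $M$ signals, in any dimension, that are white or are group codes,
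\[
\sup_\cS\ \lim_{\snr\to0}\frac{I(x;y)}{\snr}=1-(1+o(1))\,\frac{\ln\ln M}{4\ln M}\qquad(M\to\infty).
\]
\end{theorem}

\emph{Proof:} Let $\Pi$ be the projection onto an eigenspace of $\Sigma$, of dimension $n$. When $r=z$, the length $|\Pi z|$ is independent of $y$. For a white set, this holds because $\Pi$ is the identity. For a group code, it holds because the group preserves the eigenspace and permutes the regions transitively. Thus $|\Pi\hat z_y|^2\le(\E|\Pi z|)^2=nc_n$. The Gaussian distortion-rate bound also gives $\E_0|\Pi\hat z_y|^2\le n(1-M^{-2/n})$.

Since $\operatorname{tr}\Sigma\le1$, the loss in (\ref{eq:slope}) is at least $\inf_n\max\{1-c_n,M^{-2/n}\}$. For $n\le(2+\epsilon)\ln M/\ln\ln M$, the first term is at least $(1-o(1))\ln\ln M/((4+2\epsilon)\ln M)$. For larger $n$, the second term is at least $(\ln M)^{-2/(2+\epsilon)}$, which is larger still.

In the other direction, let $N=\lfloor(2-\epsilon)\ln M/\ln\ln M\rfloor$ and $\omega=12M^{-1/N}$. Take an $\omega$-net of the unit sphere with at most $(3/\omega)^N$ points, and close it under coordinate sign changes and cyclic shifts. The result is white, has mean zero, and has at most $N2^N(3/\omega)^N\le M$ points. Estimating $z$ by $(\E|z|)s_y$ shows that the loss is at most $1-c_N+\omega^2$, where $\omega^2=o(1/\ln M)$. Now let $\epsilon\to0$. \hfill$\square$

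\section{Equal-Energy Signaling over Fading Channels}

Let $N$ be even, identify $\R^N$ with $\mathbb C^{N/2}$, and consider $r=a\,h\,s_x+z$. The complex gain $h$ is constant over one signal, i.i.d.\ across signals and unknown to the transmitter, with $0<\E|h|^2<\infty$. The received bit energy is $E_b^r=\E|h|^2\,E_b$. In both results below, the infimum is over equal-energy sets of at most $M$ signals in $\R^N$, and $M\to\infty$ uniformly in $N$.

\subsection{Coherent Fading Channels}

If the receiver knows $h$, the maximum-likelihood detector removes its phase and applies (\ref{eq:ml}). The law of Theorem \ref{th:main} is then unchanged.

\begin{corollary}
With coherent reception,
\[
\inf_\cS\left.\frac{E_b^r}{N_0}\right|_{\min}=\frac{\ln2}{1-(1+o(1))\,\delta(M,N)}.
\]
\end{corollary}

\emph{Proof:} Given $h$, the channel is an AWGN channel with signal-to-noise ratio $|h|^2\snr$. Hence $I(x;y\mid h)\le\eta(\cS)\,\E|h|^2\,\snr$, and Theorem \ref{th:main}(a) gives the converse. For achievability, use the set (\ref{eq:set}) with inputs $\pm e$, and apply Fatou's lemma as $\snr\to0$. \hfill$\square$

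\subsection{Noncoherent Fading Channels}

Now let $h$ be unknown to the receiver, with mean $d\ne0$, variance $\gamma^2$ and Rician factor $\mathsf K=|d|^2/\gamma^2$. We assume that the receiver removes the phase of $d$ and applies (\ref{eq:ml}). This rule is maximum likelihood for PSK in Rician fading \cite{Gursoy}, though not for every signal set.

\begin{corollary}
With this detector,
\[
\inf_\cS\left.\frac{E_b^r}{N_0}\right|_{\mathsf C=0}=\Big(1+\frac1{\mathsf K}\Big)\frac{\ln2}{1-(1+o(1))\,\delta(M,N)}.
\]
\end{corollary}

\emph{Proof:} The function $u\mapsto P_u(m)$ has bounded second derivatives. Averaging over $h$ therefore gives the transition probabilities $P_0(m)(1+a|d|\ip{s_x}{\hat z_m})+O(a^2)$. As in (\ref{eq:slope}), the slope of the capacity at zero SNR is $|d|^2\dot C_\cS(0)$. Both parts of Theorem \ref{th:main} now apply. \hfill$\square$

The penalty $1+1/\mathsf K$ found for PSK in \cite{Gursoy} thus persists, at zero spectral efficiency and with this detector, for the best equal-energy sets.

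\end{document}
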